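# On the Locality of Action Domination under Discontinuous Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Markov Decision Process with Lipschitz rewards and transitions, a Lipschitz policy has a Lipschitz $Q$-function when $\gamma\lambda<1$, where $\lambda=L_p(1+L_\pi)$, and a Hölder one otherwise. These results exclude the discontinuous policies that policy iteration produces. We extend them to policies that switch among Lipschitz pieces according to finitely many threshold tests, without assuming any smoothing noise. If the model is Lipschitz in the Wasserstein distance of order $q$ and the state space is bounded, the $Q$-function is Lipschitz in the mean around almost every threshold vector whenever $2\gamma\min(\lambda,\lambda^q)<1$. This condition is exact, including its boundary case, and it does not depend on the dimension or on the number of tests or actions. When it fails, we determine the critical Hölder exponent. We deduce influence radii that are linear in the domination value for the policies used in Localized Policy Iteration.

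## 1 Introduction

An agent that has identified the best action in one state would like to reuse that finding in nearby states. Rachelson and Lagoudakis (2010) justified this through the regularity of the $Q$-function. Their main theorem says that if transitions, rewards and policy have Lipschitz constants $L_p$, $L_r$ and $L_\pi$, and $\lambda=L_p(1+L_\pi)$ satisfies $\gamma\lambda<1$, then $Q^\pi$ has Lipschitz constant $L_r/(1-\gamma\lambda)$. The condition $\gamma\lambda<1$ is now well understood: for $\gamma\lambda>1$ one obtains Hölder continuity with the optimal exponent $\log(1/\gamma)/\log\lambda$ (Maran, Metelli, & Restelli 2023; Harder & Peitz 2024).

We address the hypothesis that these works keep, namely continuity of the policy. On a connected state space with finitely many actions, a deterministic Lipschitz policy is constant. Greedy policies, decision trees and nearest-neighbour rules are therefore left out. Rachelson and Lagoudakis suggest that for such policies one may put $L_\pi=0$ in most states and require only $\gamma L_p<1$. We shall see that this condition is insufficient, and we find the correct one.

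The $Q$-function of a discontinuous policy can have jumps, so the conclusion must change form. We ask what happens for typical positions of the decision boundaries. The difficulty is that the boundaries stay fixed along a trajectory, and feedback can steer the state towards them. Each step reveals at most one bit about the position of a boundary, which costs a factor of 2 per step. A contracting system also forgets what it has learned, which recovers part or all of that factor. The outcome is the critical exponent

$$
\alpha^*=\begin{cases}\dfrac{\log(1/\gamma)}{\log(2\lambda)}&\text{if }\lambda\ge1,\\[3mm]\dfrac{\log\big(1/(\gamma\lambda^q)\big)}{\log2}&\text{if }\lambda<1,\end{cases}\tag{1}
$$

where $q\in[1,\infty]$ is the order of the Wasserstein distance, and $\alpha^*=\infty$ if $\lambda<1$ and $q=\infty$. The original setting is $q=1$. Lipschitz regularity is guaranteed exactly when $\alpha^*>1$, that is, when

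$$2\gamma\min(\lambda,\lambda^q)<1 .$$

We first define switching policies (Section 2) and prove the regularity theorem (Section 3). We then turn to individual policies and their influence radii (Section 4), and to Localized Policy Iteration (Section 5). A bisection domain shows that (1) is optimal (Section 6). We end with earlier work (Section 7) and open questions (Section 8).

## 2 Markov Decision Processes

### 2.1 Definitions and notations

The state space $S$ and the action space $A$ are complete separable metric spaces. We write $z=(s,a)$, give $S\times A$ the sum metric, and denote all metrics by $d$. The transition kernel is $p$ and the discount factor is $\gamma\in(0,1)$. The reward $r$ is bounded, and $R=\sup r-\inf r$.

A *switching policy* consists of:

- 1-Lipschitz *tests* $g_1,\dots,g_m:S\to\mathbb R$;
- *thresholds* $\theta\in\mathbb R^m$;
- a stationary, possibly stochastic policy $\pi_b$, called a *piece*, for each *mode* $b\in\{0,1\}^m$.

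It acts by

$$\pi_\theta(\cdot|s)=\pi_{b_\theta(s)}(\cdot|s),\qquad b_\theta(s)=\big(\mathbf 1\{g_j(s)>\theta_j\}\big)_{j\le m}.$$

Let $Q^\theta(s,a)$ be the expected discounted return from playing $a$ in $s$ and following $\pi_\theta$ afterwards. It is jointly Borel in $(s,a,\theta)$. For finite $A$, let $a^*(s)$ maximize $Q^\theta(s,\cdot)$. The *domination value* $\Delta^\theta(s)$ is its lead over the second-best action.

We say that $Q$ is *$\alpha$-Hölder in the mean* on $E\subset\mathbb R^m$ if, for some $C$,

$$\int_E|Q^\theta(z)-Q^\theta(\hat z)|\,d\theta\le C\,d(z,\hat z)^\alpha\qquad\text{for all }z,\hat z .$$

For $\alpha=1$ we say *Lipschitz in the mean*. The absolute value is inside the integral, and $\theta$ is never resampled along a trajectory.

A *box* is a product $\Theta=I_1\times\dots\times I_m$ of nonempty bounded open intervals. We write $\langle\cdot\rangle_\Theta$ for the average over $\Theta$ and set $H=\sum_j1/|I_j|$.

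### 2.2 Lipschitz continuity of an MDP

For $q\in[1,\infty]$, the distance $W_q$ between two laws is the infimum of $\|d(X,Y)\|_{L^q}$ over their couplings. By duality, $W_1$ is the Kantorovich distance. We assume throughout that, for some $q$, some $L_p,L_r>0$ and some $L_\pi\ge0$,

$$
\begin{aligned}
W_q\big(p(\cdot|z),p(\cdot|\hat z)\big)&\le L_p\,d(z,\hat z),\\
|r(z)-r(\hat z)|&\le L_r\,d(z,\hat z),\\
W_q\big(\pi_b(\cdot|s),\pi_b(\cdot|\hat s)\big)&\le L_\pi\,d(s,\hat s)\quad\text{for every }b .
\end{aligned}
$$

Different pieces need not be related in any way. The assumptions for one $q$ imply those for every smaller $q$. A model $s'=f(z,\xi)$ with $f(\cdot,\xi)$ uniformly Lipschitz satisfies the first assumption with $q=\infty$, whatever the law of $\xi$.

We fix couplings $\tilde p(\cdot|z,\hat z)$ and $\tilde\pi_b(\cdot|s,\hat s)$ that meet these bounds and are Borel in their arguments. They exist because the admissible couplings form a Borel set with nonempty weakly compact sections, and such a set has a Borel selection (Kechris 1995, Theorem 18.18).

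Let $P_b$ be the kernel on $S$ induced by $\pi_b$ and $p$. Let $\tilde P_b$ be the kernel on $S^2$ induced by $\tilde\pi_b$ and $\tilde p$. Its marginals are given by $P_b$, and Minkowski's inequality yields

$$\|d(s',\hat s')\|_{L^q}\le\lambda\,d(s,\hat s)\quad\text{under }\tilde P_b\big((s,\hat s),\cdot\big),\qquad\lambda=L_p(1+L_\pi).\tag{2}$$

## 3 Lipschitz Continuity of Value Functions

Three lemmas lead to the main theorem. The first reduces it to the probability that a test separates two nearby trajectories.

Fix $z,\hat z$ and put $\delta=d(z,\hat z)$. Draw the successor states $(s_0,\hat s_0)$ from $\tilde p(\cdot|z,\hat z)$. At time $t$, draw the two actions from $\tilde\pi_b$ with $b=b_\theta(s_t)$, and the next states from $\tilde p$. Thus the second trajectory copies the mode of the first. Call this law $\mathbb P_\theta$, and let $d_t=d(s_t,\hat s_t)$. By (2),

$$\|d_t\|_{L^q}\le L_p\lambda^t\delta .\tag{3}$$

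Let $D_{j,t}$ be the event that test $j$ has different outcomes at $s_t$ and $\hat s_t$. Let $\tau\le\infty$ be the first time at which one of these events occurs.

**Lemma 1** (Separation of trajectories)**.** *For every $\theta$,*

$$|Q^\theta(z)-Q^\theta(\hat z)|\le\sum_{t\ge0}\gamma^t\min(R,L_r\lambda^t\delta)+\frac{\gamma R}{1-\gamma}\sum_{t\ge0}\gamma^t\,\mathbb P_\theta(\tau=t).$$

*Proof.* The first trajectory has expected return $Q^\theta(z)$, where the reward at $s_t$ carries the discount $\gamma^{t+1}$. By (3), the two state-action pairs at time $t$ are at expected distance at most $\lambda^{t+1}\delta$. The initial pairs are at distance $\delta$. So the expected returns of the two trajectories differ by at most the first sum.

Now alter the second trajectory so that it follows $\pi_\theta$ on its own from time $\tau$. Before $\tau$ it already used its own mode $b_\theta(\hat s_t)$. The altered trajectory therefore has expected return $Q^\theta(\hat z)$. The alteration changes the return by at most $R\gamma^{\tau+1}/(1-\gamma)$. □

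We cannot integrate over $\theta$ directly, because the law of the trajectories depends on it. The second lemma dominates that law by one that does not depend on the threshold being integrated.

Fix $j$, a bounded open interval $I$, and all thresholds other than $\theta_j$. Count the visits to $I$ by

$$K_t=\#\{0\le i<t:\ g_j(s_i)\in I\}.$$

The set $B(s)=\{b_\theta(s):\theta_j\in I\}$ has two elements if $g_j(s)\in I$, and one otherwise. Let $\bar{\mathbb P}$ be the law of the coupled process when its mode at time $t$ is drawn uniformly from $B(s_t)$. This law does not depend on $\theta_j$, and (3) holds under it as well.

**Lemma 2** (One bit per visit)**.** *For $\theta_j\in I$ and every Borel function $F\ge0$ of the pairs of states up to time $t$,*

$$\mathbb E_\theta[F]\le\bar{\mathbb E}[2^{K_t}F].\tag{4}$$

*Consequently, for $0\le k\le t$,*

$$\int_I\mathbb P_\theta(D_{j,t},\,K_t=k)\,d\theta_j\le2^k\,\bar{\mathbb E}\big[d_t\mathbf 1\{K_t=k\}\big].\tag{5}$$

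*Proof.* At $(s,\hat s)$, the kernel $\tilde P_{b_\theta(s)}$ is at most $\sum_{b\in B(s)}\tilde P_b$. This sum is $|B(s)|$ times the kernel of $\bar{\mathbb P}$. Iterating over $t$ steps gives (4).

For a fixed path, $D_{j,t}$ requires $\theta_j$ to lie between $g_j(s_t)$ and $g_j(\hat s_t)$. These values of $\theta_j$ form an interval of length at most $d_t$. Hence (4) and Tonelli's theorem give (5). □

The bound $K_t\le t$ will be enough when $\lambda\ge1$. For $\lambda<1$ we need more. The third lemma says that each visit to a small neighbourhood of a typical level costs a factor $\lambda^q$ in probability, up to an arbitrarily small exponential rate, however the modes are chosen.

A *mode chain* is a Markov chain on $S$, with any initial law, whose kernel at each $s$ is a convex combination of the $P_b(s,\cdot)$. The sequence $(s_t)$ is a mode chain under both $\mathbb P_\theta$ and $\bar{\mathbb P}$.

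**Lemma 3** (Typical levels are rarely visited)**.** *Suppose that $S$ is bounded, $\lambda<1$ and $q<\infty$. Fix a test $g=g_j$ and $\kappa>1$. There is a closed set $Z\subset\mathbb R$ of Hausdorff dimension zero with the following property. Every $u\notin Z$ lies in a bounded open interval $I$ such that, for some $C\ge1$,*

$$\mathbb E\big[\lambda^{-qK_t}\big]\le C\kappa^t\qquad\text{for all }t\text{ and all mode chains.}\tag{6}$$

*Proof.* We attach a growth rate to each level. We then show that nearby levels with almost the same large rate account for almost disjoint sets of paths, so there can be only few of them.

*Step 1: the exceptional set.* Choose $\ell\ge1$ so large that $\kappa_0=2^{-m/\ell}\kappa>1$. For a bounded open interval $I$, let $w_I(s)=\lambda^{-q}$ if $g(s)\in I$, and $w_I(s)=1$ otherwise. For bounded Borel $f\ge0$, set

$$T_If=w_I\Big(2^{-m}\sum_b(P_bf)^\ell\Big)^{1/\ell},\qquad N_n(I)=\sup_s\,(T_I^n1)(s).$$

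A convex combination of the $P_bf$ is at most $2^{m/\ell}$ times this power mean. Hence every mode chain satisfies

$$\mathbb E[\lambda^{-qK_n}]\le2^{mn/\ell}N_n(I).\tag{7}$$

The operator $T_I$ is monotone and positively homogeneous, so $N_n(I)$ is submultiplicative in $n$. By Fekete's lemma,

$$\sigma(I):=\lim_nN_n(I)^{1/n}=\inf_{n\ge1}N_n(I)^{1/n}.$$

This rate is nondecreasing in $I$. Put $\sigma(u)=\inf_{I\ni u}\sigma(I)$ and $Z=\{u:\sigma(u)\ge\kappa_0\}$. The set $Z$ is closed. If $u\notin Z$, some $I\ni u$ has $\sigma(I)<\kappa_0$, and (7) gives (6). It remains to bound the dimension of $Z$.

*Step 2: a functional on paths.* Let $F\ge0$ be a bounded Borel function of pairs $\xi_0,\dots,\xi_n$, where $\xi_t=(s_t,y_t)\in S^2$. Put $F_n=F$ and, going backwards,

$$F_t(\xi_0,\dots,\xi_t)=\bigg(2^{-m}\sum_b\Big(\int F_{t+1}(\xi_0,\dots,\xi_t,\xi)\,\tilde P_b(\xi_t,d\xi)\Big)^\ell\bigg)^{1/\ell}.$$

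Define $\mathcal E[F]=F_0(\xi_0)$. Backward induction gives four properties.

1. $\mathcal E$ is monotone, positively homogeneous and subadditive, and $\mathcal E[1]=1$.
2. If $F$ depends on only one of the two paths, the recursion can be run with $P_b$, and $\mathcal E[F]$ depends only on the starting point of that path. In particular, $\mathcal E[\prod_{t<n}w_I(s_t)]=(T_I^n1)(s_0)$.
3. $\mathcal E[d(s_t,y_t)^q]\le C_0\lambda^{qt}$, where $C_0=(\operatorname{diam}S)^q$. This uses (2).
4. For finitely many functions $F^{(i)}$, we have $\sum_i\mathcal E[F^{(i)}]^\ell\le\mathcal E\big[(\sum_i(F^{(i)})^\ell)^{1/\ell}\big]^\ell$.

The induction step for property 4 is Minkowski's integral inequality,

$$\sum_i\Big(\int F^{(i)}_{t+1}\,d\tilde P_b\Big)^\ell\le\bigg(\int\Big(\sum_i(F^{(i)}_{t+1})^\ell\Big)^{1/\ell}d\tilde P_b\bigg)^\ell,$$

averaged over $b$.

*Step 3: localization.* Fix $\beta\in(0,1)$ with $\kappa_1:=\beta^{-q}<\kappa_0$. Let $\varepsilon\in(0,1/2)$, and choose $\eta$ with

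$$1<\eta<(\kappa_0/\kappa_1)^\varepsilon .$$

Every $u\in Z$ satisfies $\zeta\le\sigma(u)<\eta\zeta$ for some $\zeta\in\{\kappa_0,\kappa_0\eta,\kappa_0\eta^2,\dots\}$. So $Z$ is covered by countably many sets

$$Z'=\{u\in J_0:\sigma(u)\ge\zeta\},$$

where $J_0$ is a compact rational interval inside an open rational interval $J$ with $\sigma(J)<\eta\zeta$. Fix one such set, and a constant $C_1$ with $N_t(J)\le C_1(\eta\zeta)^t$ for all $t\ge0$.

Let $n$ be even and so large that every point within $2\beta^{\varepsilon n}$ of $J_0$ lies in $J$. Take points $u_1,\dots,u_k\in Z'$ at mutual distances at least $4\beta^{n/2}$. We shall bound $k$.

Let $J_i\subset J$ be the open interval of radius $\beta^{n/2}$ around $u_i$, and put

$$X_i=\prod_{t<n}w_{J_i}(s_t),\qquad Y=\prod_{t<n}w_J(y_t).$$

Since $N_n(J_i)\ge\sigma(u_i)^n\ge\zeta^n$, we can choose $s_0$, depending on $i$, with $\mathcal E[X_i]\ge\zeta^n/2$. We use the same arbitrary $y_0$ for every $i$.

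*Step 4: transfer to the common starting point.* We discard two kinds of paths. First, let $\varepsilon n\le t<n$. The first $t$ factors of $X_i$ have product at most $\lambda^{-qt}$. In the backward recursion, the remaining factors contribute at most $N_{n-t}(J)$. By property 3,

$$
\begin{aligned}
\mathcal E\big[X_i\mathbf 1\{d(s_t,y_t)>\beta^t\}\big]&\le\lambda^{-qt}N_{n-t}(J)\,C_0\lambda^{qt}\beta^{-qt}\\
&\le C_0C_1\kappa_1^t(\eta\zeta)^{n-t}\\
&\le C_0C_1\zeta^n\big[\eta(\kappa_1/\kappa_0)^\varepsilon\big]^n .
\end{aligned}
$$

The bracket is less than 1, so the sum over these $t$ is $o(\zeta^n)$.

Second, consider the paths with $g(s_t)\notin J_i$ for all $n/2\le t<n$. They contribute at most $N_{n/2}(J)\le C_1\zeta^n(\eta/\zeta)^{n/2}$. This is also $o(\zeta^n)$, because $\eta<\kappa_0\le\zeta$.

Both estimates are uniform in $u_i$. By subadditivity, for large $n$ the restriction of $X_i$ to the remaining paths has $\mathcal E$-value at least $\zeta^n/4$.

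On a remaining path, $t\ge\varepsilon n$ and $g(s_t)\in J_i$ imply $g(y_t)\in J$. Hence $X_i\le\lambda^{-q(\varepsilon n+1)}Y$. Such a path also has a visit to $J_i$ at some time in $[n/2,n)$, so it belongs to

$$\Gamma_i=\big\{|g(y_t)-u_i|<2\beta^{n/2}\text{ for some }t<n\big\}.$$

Therefore

$$\mathcal E[Y\mathbf 1_{\Gamma_i}]\ge\lambda^{q(\varepsilon n+1)}\zeta^n/4 .$$

By property 2, the left side does not depend on the choice of $s_0$.

*Step 5: counting.* The separation of the $u_i$ gives $\sum_i\mathbf 1_{\Gamma_i}\le n$. By property 4,

$$k\big(\lambda^{q(\varepsilon n+1)}\zeta^n/4\big)^\ell\le n\,\mathcal E[Y]^\ell\le nC_1^\ell(\eta\zeta)^{n\ell}.$$

As $\eta<\kappa_0^\varepsilon$, we obtain $k\le C_2\,n\,(\kappa_0\lambda^{-q})^{\varepsilon\ell n}$, with $C_2$ independent of $n$. A maximal separated family shows that this many intervals of length $8\beta^{n/2}$ cover $Z'$. So each $Z'$, and hence $Z$, has Hausdorff dimension at most

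$$\frac{2\varepsilon\ell\log(\kappa_0\lambda^{-q})}{\log(1/\beta)} .$$

None of $Z$, $\ell$, $\kappa_0$ and $\beta$ depends on $\varepsilon$. Letting $\varepsilon\to0$ completes the proof. □

We can now prove the main theorem.

**Theorem 1** (Regularity of the $Q$-values of switching policies)**.**

*(a) For every box $\Theta$ and all $z,\hat z$ at distance $\delta$,*

$$\big\langle|Q^\theta(z)-Q^\theta(\hat z)|\big\rangle_\Theta\le\sum_{t\ge0}\gamma^t\min(R,L_r\lambda^t\delta)+\frac{\gamma R}{1-\gamma}\sum_{t\ge0}\gamma^t\min\big(1,HL_p(2\lambda)^t\delta\big).\tag{8}$$

*If $2\gamma\lambda<1$, this is at most $\bar L_Q\,\delta$, where*

$$\bar L_Q=\frac{L_r}{1-\gamma\lambda}+\frac{\gamma RL_pH}{(1-\gamma)(1-2\gamma\lambda)} .$$

*Now let $0<\alpha\le1$ with $\alpha<\alpha^*$.*

*(b) If $\lambda\ge1$, then $Q$ is $\alpha$-Hölder in the mean on every box.*

*(c) If $\lambda<1$ and $S$ is bounded, there is a closed set $Z\subset\mathbb R$ of Hausdorff dimension zero such that $Q$ is $\alpha$-Hölder in the mean on every compact subset of $(\mathbb R\setminus Z)^m$.*

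*In particular, $\alpha=1$ is allowed whenever $2\gamma\min(\lambda,\lambda^q)<1$.*

*Proof.* (a) Sum (5) over $k\le t$ and use (3). This gives

$$\int_{I_j}\mathbb P_\theta(D_{j,t})\,d\theta_j\le L_p(2\lambda)^t\delta,$$

whatever the other thresholds are. Since $\{\tau=t\}\subset\bigcup_jD_{j,t}$, we get $\langle\mathbb P_\theta(\tau=t)\rangle_\Theta\le\min(1,HL_p(2\lambda)^t\delta)$. Now average Lemma 1.

(b) Apply $\min(x,y)\le x^{1-\alpha}y^\alpha$ in (8). Both series converge, because $\alpha<\alpha^*$ means $\gamma(2\lambda)^\alpha<1$.

(c) Here $\alpha<\alpha^*$ means $\gamma2^\alpha\lambda^q<1$. If $q=\infty$, replace it by a finite $q$ for which this inequality holds. Choose $\kappa>1$ with

$$\gamma\kappa<1\qquad\text{and}\qquad\gamma\kappa2^\alpha\lambda^q<1 .$$

Let $Z$ be the union of the sets given by Lemma 3 for the $m$ tests. A compact subset of $(\mathbb R\setminus Z)^m$ is covered by finitely many boxes whose $j$-th side satisfies (6) for $g_j$, for every $j$. It suffices to treat one such box.

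Fix $j$ and the other thresholds. By (6) and Markov's inequality, the event $\{K_t=k\}$ has probability at most $C\kappa^t\lambda^{qk}$ under both $\mathbb P_\theta$ and $\bar{\mathbb P}$. Hölder's inequality, (3) and $\lambda^t\le\lambda^k$ give

$$\bar{\mathbb E}[d_t\mathbf 1\{K_t=k\}]\le L_p\lambda^t\delta\,(C\kappa^t\lambda^{qk})^{1-1/q}\le C\kappa^t\lambda^{qk}L_p\delta .$$

Combining (5) with the direct bound on $\mathbb P_\theta(K_t=k)$,

$$\int_{I_j}\mathbb P_\theta(D_{j,t},K_t=k)\,d\theta_j\le C\kappa^t\lambda^{qk}\min\big(|I_j|,2^kL_p\delta\big)\le C'\kappa^t(2^\alpha\lambda^q)^k\delta^\alpha .$$

The constant $C'$ does not depend on $z$, $\hat z$, $t$, $k$ or the other thresholds. Multiply by $\gamma^t$ and sum over $0\le k\le t<\infty$:

$$\sum_t\gamma^t\int_{I_j}\mathbb P_\theta(D_{j,t})\,d\theta_j\le\frac{C'\delta^\alpha}{(1-\gamma\kappa)(1-\gamma\kappa2^\alpha\lambda^q)} .$$

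Integrating over the other thresholds and summing over $j$ bounds the second term of Lemma 1. The first term is at most $R^{1-\alpha}(L_r\delta)^\alpha/(1-\gamma)$. □

When $m=0$, the second sum in (8) vanishes. For bounded rewards, the first sum gives back the constant $L_r/(1-\gamma\lambda)$ if $\gamma\lambda<1$, and the exponent $\log(1/\gamma)/\log\lambda$ if $\gamma\lambda>1$. Those bounds are already optimal for Lipschitz policies. The new content is the case $m\ge1$.

In Euclidean state spaces, Theorem 1 also describes individual policies.

**Corollary 1** (Bounded variation)**.** *Let $S$ be a bounded subset of $\mathbb R^n$, with a metric given by a norm, and let $2\gamma\min(\lambda,\lambda^q)<1$. For every action $a$ and almost every $\theta$, the function $Q^\theta(\cdot,a)$ has locally bounded variation in the interior of $S$.*

*Proof.* Countably many compact sets $E$ on which $Q$ is Lipschitz in the mean cover almost all thresholds. Take one of them, a closed ball $U$ in the interior of $S$, and a coordinate vector $e$. By Tonelli's theorem and Fatou's lemma,

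$$\int_E\liminf_{k\to\infty}\ k\int_U|Q^\theta(s+e/k,a)-Q^\theta(s,a)|\,ds\,d\theta<\infty .$$

So for almost every $\theta\in E$, a subsequence of these difference quotients is bounded in $L^1(U)$. The distributional derivative along $e$ is then a finite measure inside $U$. Countably many balls cover the interior of $S$. □

## 4 Influence Radius

To certify a whole ball around a sample, we need a bound that holds for one $\theta$ and all $\hat z$ at once. Say that $Q^\theta$ is *Lipschitz at $z$* if

$$L^\theta(z)=\sup_{\hat z\ne z}\frac{|Q^\theta(z)-Q^\theta(\hat z)|}{d(z,\hat z)}<\infty .$$

**Theorem 2** (Lipschitz continuity at a sample)**.** *Let $q=\infty$ and fix $z$.*

*(a) Suppose $2\gamma\lambda<1$. Let $\theta$ be uniform on a box and $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$,*

$$L^\theta(z)\le L_Q(\varepsilon):=\frac{L_r}{1-\gamma\lambda}+\frac{8m\gamma RL_pH}{\varepsilon(1-\gamma)(1-2\gamma\lambda)^3} .$$

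*(b) Suppose that $2\gamma\lambda<1$, or that $\lambda<1$ and $S$ is bounded. Then $L^\theta(z)<\infty$ for almost every $\theta$. If the transitions and the pieces are deterministic, then for almost every $\theta$ we also have*

$$\limsup_{\hat z\to z}\frac{|Q^\theta(z)-Q^\theta(\hat z)|}{d(z,\hat z)}\le\frac{L_r}{1-\gamma\lambda} .$$

*Proof.* Define

$$G_t=\sum_j\ \sup_{x>0}\frac{\mathbb P_\theta\big(|g_j(s_t)-\theta_j|\le x\big)}{x}.$$

This does not depend on $\hat z$. It is Borel in $(z,\theta)$, since rational $x$ suffice. By (3), $d_t\le L_p\lambda^t\delta$ almost surely, so $\mathbb P_\theta(\tau=t)\le L_p\lambda^t\delta\,G_t$. Lemma 1 gives

$$L^\theta(z)\le\frac{L_r}{1-\gamma\lambda}+\frac{\gamma RL_p}{1-\gamma}\sum_t(\gamma\lambda)^tG_t .\tag{9}$$

Consider a box such that $\bar{\mathbb E}[2^{K_t}]\le C\kappa^t$ for each side and all values of the other thresholds, where $\gamma\lambda\kappa<1$. Fix $j$ and the other thresholds. The measure

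$$\nu(\cdot)=\bar{\mathbb E}\big[2^{K_t}\mathbf 1\{g_j(s_t)\in\cdot\}\big]$$

does not depend on $\theta_j$ and has mass at most $C\kappa^t$. By (4), the $j$-th term of $G_t$ is at most $2M\nu(\theta_j)$, where $M\nu(u)=\sup_{x>0}\nu([u-x,u+x])/(2x)$.

The Hardy–Littlewood inequality on the line states that $|\{M\nu>y\}|\le2\nu(\mathbb R)/y$. So the $j$-th term exceeds

$$\frac{4Cm\kappa^t(t+1)(t+2)}{\varepsilon|I_j|}$$

with probability at most $\varepsilon/\big(m(t+1)(t+2)\big)$. These probabilities sum to $\varepsilon$ over $j$ and $t$. Outside the union of the corresponding events,

$$\sum_t(\gamma\lambda)^tG_t\le\frac{8CmH}{\varepsilon(1-\gamma\lambda\kappa)^3} .\tag{10}$$

If $2\gamma\lambda<1$, every box qualifies with $C=1$ and $\kappa=2$. This proves (a).

If $\lambda<1$ and $S$ is bounded, apply Lemma 3 with $1<\kappa<1/(\gamma\lambda)$ and a finite order $q'$ such that $\lambda^{-q'}\ge2$. Then countably many qualifying boxes cover almost all thresholds. In either case, letting $\varepsilon\to0$ in (10) shows that the series in (9) converges for almost every $\theta$.

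In the deterministic case, $G_t<\infty$ forces $g_j(s_t)\ne\theta_j$ for every $j$. So for each $t$, we have $\mathbb P_\theta(\tau=t)=0$ once $\delta$ is small. By dominated convergence, the second term of Lemma 1 is $o(\delta)$. □

By Fubini's theorem, the quantifiers in (b) can be exchanged. For any sampling distribution on $S\times A$, almost every $\pi_\theta$ has a $Q$-function that is Lipschitz at almost every sample.

The assumption $q=\infty$ cannot be dropped. For finite $q$, let $S$ be the set of laws on $[0,1]$ with the metric $W_q$. Let the state $s$ move to the point mass at $X\sim s$, so that $L_p=1$. Take $A=\{0,1\}$ and $r(s,a)=a$, and play 1 when the mean of $s$ exceeds $\theta\in(0,1)$. Then $Q^\theta(s,0)=\frac{\gamma}{1-\gamma}\,s((\theta,1])$. Starting from the uniform law, move the mass of $(\theta,\theta+x]$ to $\theta$. This moves the state by at most $x^{1+1/q}$ and changes the value by $\gamma x/(1-\gamma)$.

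We therefore obtain two forms of influence radius.

**Theorem 3** (Influence radius under a switching policy)**.** *Let $2\le|A|<\infty$ and $2\gamma\lambda<1$. Fix $s$ and $\varepsilon\in(0,1)$, and draw $\theta$ uniformly from a box.*

*(a) For any $q$, put $\rho(s)=\varepsilon\Delta^\theta(s)/(|A|\bar L_Q)$. For each $\hat s$, the probability that $d(s,\hat s)<\rho(s)$ and $a^*(s)$ does not dominate at $\hat s$ is at most $\varepsilon$.*

*(b) If $q=\infty$, then with probability at least $1-\varepsilon$ the action $a^*(s)$ dominates throughout the open ball around $s$ of radius*

$$\rho(s)=\frac{\Delta^\theta(s)}{2L_Q(\varepsilon/|A|)} .$$

*Proof.* If some $a\ne a^*(s)$ is at least as good as $a^*(s)$ at $\hat s$, then

$$\Delta^\theta(s)\le|Q^\theta(s,a^*(s))-Q^\theta(\hat s,a^*(s))|+|Q^\theta(s,a)-Q^\theta(\hat s,a)| .\tag{11}$$

For (a), let $X=\sum_a|Q^\theta(s,a)-Q^\theta(\hat s,a)|$. By Theorem 1(a), its mean is at most $|A|\bar L_Q\,d(s,\hat s)$. By (11), the event in question implies $X>|A|\bar L_Q\,d(s,\hat s)/\varepsilon$. Apply Markov's inequality.

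For (b), apply Theorem 2(a) to every pair $(s,a)$ with failure probability $\varepsilon/|A|$. Outside the failure events, the right side of (11) is less than $\Delta^\theta(s)$ throughout the ball. □

## 5 Localized Policy Iteration

The policies of Localized Policy Iteration are finite lists of labelled balls, with a nearest-centre rule elsewhere. They are switching policies with constant pieces. For centres $c_i$, the tests are $d(s,c_i)$ and $\frac12\big(d(s,c_i)-d(s,c_k)\big)$. Decision trees have the same form. So do greedy policies for a Lipschitz approximation of $Q$ over finitely many actions. In all these cases $\lambda=L_p$.

Local constancy of the policy does not by itself make $Q$ continuous. Take $S=[0,1]$, $s'=s/2$, $A=\{0,1\}$ and $r(s,a)=a$, and play 1 when $s>\theta$, where $0<\theta<1/2$. Then

$$Q^\theta(s,0)=\sum_{t\ge1}\gamma^t\mathbf 1\{2^{-t}s>\theta\}$$

jumps at $s=2\theta$, although the policy is constant near that state.

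Theorem 3 supplies a remedy. Before evaluating a policy, perturb each threshold once, independently and uniformly. The policy stays deterministic, and the influence radius stays proportional to the domination value. The guarantee concerns the perturbed policy and states chosen independently of the perturbation. If states are selected adaptively from a pool of $N$ candidates fixed in advance, Theorem 3(b) with $\varepsilon/N$ covers all of them.

## 6 Lower Bounds on a Bisection Domain

We now show that (1) cannot be improved for any choice of the constants. In the domain below, the closed loop performs a binary search for its own threshold.

**Theorem 4** (Optimality of the condition and of the exponent)**.** *Let $L_p>0$, $L_\pi\ge0$, $\gamma\in(0,1)$ and $q\in[1,\infty]$ satisfy $\alpha^*\le1$. There are an MDP with compact state space in $\mathbb R^4$ and a switching policy with one test that satisfy Section 2.2 with these constants, and points $z_n\to z$, such that*

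$$\liminf_{n\to\infty}\ d(z,z_n)^{-\alpha^*}\int_E|Q^\theta(z)-Q^\theta(z_n)|\,d\theta>0$$

*for every $E\subset(0,1)$ of positive measure. If $\alpha^*=1$, the limit is infinite. In all cases, $Q^\theta$ fails to be Lipschitz at $z$ for almost every $\theta\in(0,1)$. The MDP is deterministic if $\lambda\ge1$, and has two actions if $L_\pi=0$.*

*Proof.* If $\lambda\ge1$, put $\mu=\lambda$ and $v=1$. If $\lambda<1$, then $q<\infty$, and we put $\mu=1$ and $v=\lambda^q$. In both cases

$$\omega:=\gamma v=(2\mu)^{-\alpha^*}.$$

We first treat $L_\pi=0$.

*The domain.* Let $A=\{-1,+1\}\subset\mathbb R$ and

$$S=\{(x,h,y,c):\ h\ge0,\ |x|+2h\le1,\ 0\le y\le1,\ |c|\le1\},$$

with the norm $|x|+2|h|+|y|+|c|$. The reward is $ca$. With probability $v$, action $a$ leads to

$$\big(x+ah,\ h/2,\ \min(\mu y,1),\ -c\big).$$

Otherwise it leads to the origin, which is absorbing and has zero reward. The displayed map sends $S\times A$ into $S$ and is $\mu$-Lipschitz. Using the same coin for two transitions shows that $p$ is $\lambda$-Lipschitz in $W_q$. The policy plays $-1$ if $x+y>\theta$, and $+1$ otherwise.

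Let $z^\delta=\big((0,\frac12,\delta,1),+1\big)$, and let $a^\delta_t$ be the action at time $t$ on the unabsorbed trajectory from $z^\delta$, with $a_0^\delta=+1$. Then

$$Q^\theta(z^\delta)=\sum_{t\ge0}(-\omega)^ta_t^\delta .$$

For $\delta=0$, $\theta\in(0,1)$ and $t\ge1$, the first coordinate $x_t$ is the midpoint of the half-open dyadic interval of length $2^{1-t}$ that contains $\theta$.

*The effect of one disagreement.* Fix $n_0\ge1$ with $\omega^{n_0+1}/(1-\omega)\le1/2$. For $t\ge1$ with $(2\mu)^{t+n_0}\delta\le1$, let $U_t$ be the union of the intervals $[u,u+\mu^t\delta)$ over the odd multiples $u$ of $2^{-t}$ in $(0,1)$. Take $\theta$ in one of these intervals. Then $x_t=u$, and the trajectories from $z^0$ and $z^\delta$ compare as follows.

- For $1\le i<t$, either $x_i\ge u+2^{-t}>\theta$, or $x_i+\mu^i\delta\le u-2^{-t}+\mu^t\delta\le\theta$. By induction, the two trajectories play the same actions before time $t$.
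- At time $t$, we have $u\le\theta<u+\mu^t\delta$. So $a_t^0=+1$ and $a_t^\delta=-1$.
- For $1\le i\le n_0$, induction shows that the two test values at time $t+i$ are $u+2^{-t-i}>\theta$ and $u-2^{-t-i}+\mu^{t+i}\delta\le\theta$. So $a^0_{t+i}=-1$ and $a^\delta_{t+i}=+1$.

Since $\sum_{i=1}^{n_0}(-\omega)^i\le0$, it follows that

$$|Q^\theta(z^0)-Q^\theta(z^\delta)|\ge2\omega^t\Big(1-\sum_{i=1}^{n_0}(-\omega)^i-\frac{\omega^{n_0+1}}{1-\omega}\Big)\ge\omega^t\qquad\text{on }U_t .$$

For fixed $\delta$ the sets $U_t$ are disjoint, because $t$ is the first time at which the actions differ.

*Integration.* Put $z=z^0$, $\delta_n=(2\mu)^{-n}$ and $z_n=z^{\delta_n}$. Fix $i\ge n_0$. For $\delta=\delta_n$ and $n>i$, the set $U_{n-i}$ is the part in $(0,1)$ of a periodic set of density $\frac12(2\mu)^{-i}$, whose period tends to zero as $n\to\infty$. Hence

$$|E\cap U_{n-i}|\to\tfrac12(2\mu)^{-i}|E| .$$

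This is clear when $E$ is a finite union of intervals, and follows in general by approximation in measure. Since $\delta_n^{\alpha^*}=\omega^n$, Fatou's lemma gives

$$\liminf_n\ \delta_n^{-\alpha^*}\int_E|Q^\theta(z)-Q^\theta(z_n)|\,d\theta\ge\frac{|E|}2\sum_{i\ge n_0}(2\mu\omega)^{-i}.$$

The right side is positive. It is infinite when $\alpha^*=1$, since then $2\mu\omega=1$.

In both cases $\delta_n^{-1}\int_E|Q^\theta(z)-Q^\theta(z_n)|\,d\theta\to\infty$. So for each $C$, the thresholds in $(0,1)$ with $\sup_n|Q^\theta(z)-Q^\theta(z_n)|/\delta_n\le C$ form a null set. This proves the pointwise claim.

*The case $L_\pi>0$.* Build the domain above with $\lambda=L_p(1+L_\pi)$. Replace the action space by $\{-1,+1\}\times S$, with the metric

$$d\big((a,e),(\hat a,\hat e)\big)=(1+L_\pi)|a-\hat a|+L_\pi\,d(e,\hat e).$$

In state $s$, let $(a,e)$ have reward $ca$ and the transition law that $a$ had at $(s+L_\pi e)/(1+L_\pi)$. This point lies in $S$ by convexity. The new kernel is $L_p$-Lipschitz, and the pieces $s\mapsto(\pm1,s)$ are $L_\pi$-Lipschitz. Replace each initial pair $(s,+1)$ by $(s,(+1,s))$. The trajectories and values are unchanged, and the distances $d(z,z_n)$ are multiplied by $1+L_\pi$. □

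The failure need not be confined to special states. Take $L_p=1$, $L_\pi=0$ and $1/2\le\gamma<1$, so that $\gamma L_p<1$. At an interior state and for small $\delta\ge0$, rescaling gives

$$Q^\theta\big((x,h,y+2h\delta,c),+1\big)=c\,Q^{\theta'}(z^\delta),\qquad\theta'=\frac{\theta-x-y}{2h}.$$

Hence, for *every* $\theta\in(0,1)$, the function $Q^\theta(\cdot,+1)$ fails to be Lipschitz at almost every state of the region $0<\theta-x-y<2h$, which has positive volume. So $\gamma L_p<1$ is insufficient for piecewise constant policies, even away from their boundaries.

## 7 Related work

Lipschitz bounds on value functions through the Kantorovich distance appear in Hinderer (2005) and Rachelson and Lagoudakis (2010). They were developed further by Pirotta, Restelli, and Bascetta (2015) and by Asadi, Misra, and Littman (2018). The influence radius and the comparison (11) are due to Rachelson and Lagoudakis. Hölder bounds beyond $\gamma\lambda<1$ were obtained by Bernstein and Shimkin (2010) for deterministic systems, and by Maran, Metelli, and Restelli (2023) and Harder and Peitz (2024) for stochastic ones. The first sum in (8) is a truncated series of the kind Harder and Peitz use. Wang and Blanchet (2026) show that Wasserstein robustness restores local Lipschitz continuity of the optimal value. These regularity results concern optimal values or Lipschitz closed loops.

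Le Lan, Bellemare, and Castro (2021) observe that a discontinuous policy can have a discontinuous value. Gottesman et al. (2021) respond to discontinuities by measuring smoothness only above a fixed scale. Another response is to inject noise with a regular density at every step (Maran, Metelli, & Restelli 2023; Harder & Peitz 2024). Block, Rakhlin, and Simchowitz (2023) use such noise to make piecewise continuous losses Lipschitz in expectation, including in hybrid systems. Our thresholds are drawn only once, so the state becomes correlated with them. That correlation is what produces (1).

Excluding a small set of partition parameters is an established idea for deterministic piecewise contractions. Nogueira, Pires, and Rosales (2014) prove asymptotic periodicity for almost every partition in a class of interval maps. Gaivão (2022) obtains exceptional sets of Hausdorff dimension zero for piecewise affine interval maps. Gaivão and Pires (2024) and Jain and Liverani (2024) treat higher dimensions. Lemma 3 is in this spirit, but it is an exponential moment bound for stochastic kernels that contract only on average, uniform over the choice of modes. Threshold policies on the real line are also studied for restless bandits (Dance & Silander 2019; Niño-Mora 2020), where the aim is indexability.

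Several of our tools are classical. Lemma 2 dominates a family of laws by one envelope, as in universal coding (Shtarkov 1987). The power mean in Lemma 3 is a soft maximum of the kind used in regularized dynamic programming. Bisection is the standard obstruction to learning thresholds online (Littlestone 1988). To our knowledge, the condition $2\gamma\min(\lambda,\lambda^q)<1$ and the exponent (1) are new.

## 8 Conclusion and Future Work

We have extended the regularity theory of $Q$-functions from Lipschitz policies to policies with finitely many threshold tests. Around typical thresholds, Lipschitz continuity in the mean is guaranteed exactly when $2\gamma\min(\lambda,\lambda^q)<1$, and otherwise the critical Hölder exponent is $\alpha^*$. For $q=\infty$, the Lipschitz bound holds for almost every individual policy at almost every sample, which restores an influence radius linear in the domination value.

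Three questions remain open. We do not know whether the exponent $\alpha^*$ itself is attained when $\lambda<1$ and $\alpha^*<1$. Our use of a bounded state space for $\lambda<1$ might be replaceable by a moment condition. Finally, a convergence analysis of Localized Policy Iteration would have to weigh the larger radii given by wider perturbations against the change they cause in the policy.
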